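# On the number of smooth constraints needed for polytopal domains of optimal value functions under complete convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under complete convexity and the Slater condition, we ask how many smooth constraints it takes to make a given polytope the domain of an optimal value function, when the number of decision variables is unrestricted. The answer is the same for $C^1$ and $C^\infty$ constraints, and it is the same for analytic constraints and polynomial constraints of unrestricted degree. We characterize both numbers by decompositions of the slack matrix.

Every convex $m$-gon, whatever its shape, turns out to need $\log_2 m+\frac12\log_2\log_2 m+O(1)$ convex polynomial constraints, while three $C^\infty$ constraints suffice. For three-dimensional polytopes, the tangent cones determine the number of $C^\infty$ constraints up to an absolute factor. This fails in every higher dimension.

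**Keywords:** Complete convexity, Slater condition, extended formulation, slack matrix, convex polynomial, tangent cone.

**AMS subject classifications:** 90C31, 90C25, 52B05.

## 1 Introduction

This article is concerned with families of problems

$$P_{f,g}(t):\qquad \min_x\ f(t,x)\quad\text{s.t.}\quad g_i(t,x)\le 0,\ \ i\in I=\{1,\dots,p\},$$

where $t\in\mathbb R^r$ is a parameter and $x\in\mathbb R^n$, $n\ge0$, is the decision vector. We write $M(t)$ for the feasible set, $f^*(t)$ for the optimal value, and $\operatorname{gph}M=\{(t,x)\mid x\in M(t)\}$. Two assumptions are in force throughout.

**Assumption 1.1** *The functions $f$ and $g_i$, $i\in I$, are convex and continuously differentiable on $\mathbb R^r\times\mathbb R^n$, and $P_{f,g}(t)$ is solvable whenever $M(t)\ne\emptyset$.*

**Assumption 1.2** *Some point $(t^*,x^*)$ satisfies $g_i(t^*,x^*)<0$ for all $i\in I$.*

Joint convexity in $(t,x)$ is Hogan's *complete convexity* ([9]). The domain $\operatorname{dom}f^*=\{t\mid M(t)\neq\emptyset\}$ is the projection of $\operatorname{gph}M$ to $\mathbb R^r$.

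For bounded-valued $M$, Stein and Sudermann-Merx show that each tangent cone to $\operatorname{dom}f^*$ is the projection of a linearization cone to $\operatorname{gph}M$ ([17, Lemma 3.17, Prop. 3.19]). To first order, then, $p$ smooth constraints produce nothing that $p$ affine constraints could not produce. We ask how far this remains true globally, when the domain is a prescribed polytope.

Let $D\subseteq\mathbb R^r$, $r\ge2$, be a full-dimensional polytope with $m$ facets.

**Definition 1.3** *A description of $D$ is a system $g_1,\dots,g_p$ as above, with arbitrary $n$, such that $\operatorname{gph}M$ projects onto $D$. The least $p$ in a description of $D$ is denoted by $p_{\rm sm}(D)$. The least $p$ in a description by real analytic functions is denoted by $p_{\rm an}(D)$.*

With affine constraints the corresponding number is the extension complexity $\operatorname{xc}(D)$, so that $p_{\rm sm}(D)\le p_{\rm an}(D)\le\operatorname{xc}(D)\le m$. The question depends on the combination of assumptions used in [17]. Without differentiability one constraint describes $D$, and without Assumption 1.2 the constraint $\operatorname{dist}(t,D)^2\le0$ does. Without convexity, $r$ polynomial inequalities suffice ([1]).

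**Example 1.4** *Let $a_j=(\cos(j\pi/3),\sin(j\pi/3))$, and let $D=\{t\mid\langle a_j,t\rangle\le1,\ j=1,\dots,6\}$ be the regular hexagon. It has $\operatorname{xc}(D)=5$ (cf. [8, Ex. 3.4]). The three quadratic constraints $\langle a_j,t\rangle^2\le1$, $j=1,2,3$, describe $D$. So do the two $C^1$ constraints*

$$\sum_{j\ \rm odd}\max\{0,\langle a_j,t\rangle\}^2\le1,\qquad \sum_{j\ \rm even}\max\{0,\langle a_j,t\rangle\}^2\le1,$$

*since they hold at all vertices and imply the six linear inequalities. Both descriptions will turn out to be optimal in their classes.*

Our basic result is an analogue of Yannakakis' factorization theorem ([18]) for $p_{\rm sm}$ and $p_{\rm an}$. It also shows that $p_{\rm sm}$ is attained by $C^\infty$ functions and $p_{\rm an}$ by polynomials. To state its consequences, put

$$\sigma(m)=\min\Big\{k\in\mathbb N\ \Big|\ \binom{k}{\lfloor k/2\rfloor}\ge m\Big\}=\log_2m+\tfrac12\log_2\log_2m+O(1).$$

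We prove that every $m$-gon satisfies

$$\sigma(m)-2\le p_{\rm an}(D)\le\sigma(m)+13.$$

With affine constraints, regular $m$-gons admit $O(\log m)$ ([2, 7]), but generic ones need at least $\sqrt{2m}$ ([7]). The worst case remains of order $\sqrt m$ even for virtual extended formulations ([3]). Convex polynomials thus save exponentially on generic polygons and remove the dependence on the shape.

For $p_{\rm sm}$ we prove that the lower bound which [17] provides through tangent cones is sharp up to an absolute factor for $r\le3$, and that it is not for any $r\ge4$. We only count constraints. The number of variables and the degrees in our constructions may grow with $D$.

Section 2 proves the decomposition theorem. Sections 3 and 4 apply it to $p_{\rm an}$ and $p_{\rm sm}$, respectively. Section 5 passes from domains to piecewise affine optimal value functions, and Section 6 lists open questions.

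## 2 Descriptions and slack matrices

Let $V$ and $\mathcal F$ be the sets of vertices and facets of $D$. For $F\in\mathcal F$ fix an affine function $s_F$ that vanishes on $F$ and is positive on $D\setminus F$. The *slack matrix* is $S=(s_F(v))_{F\in\mathcal F,\,v\in V}$. By [18], $\operatorname{xc}(D)$ is the least number of nonnegative rank one matrices with sum $S$. We shall replace rank one by two weaker properties.

**Definition 2.1** *A nonnegative matrix $A\in\mathbb R^{\mathcal F\times V}$ is tangential if any two rows that vanish in a common column are linearly dependent. It is strictly tangential if, in addition, columns $v$ and $w$ coincide whenever some nonzero row vanishes at both $v$ and $w$.*

Nonnegative matrices of rank at most one are strictly tangential. Note also that, if $S$ is a sum of nonnegative matrices $A_i$, then $A_i(F,v)=0$ for all $v\in F$.

### 2.1 From constraints to matrices

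**Proposition 2.2** *If $D$ has a description with $p$ constraints, then $S$ is a sum of $p$ tangential matrices. If the constraints are analytic, the matrices can be chosen strictly tangential.*

**Proof.** Write $z=(t,x)$, and let $g_i^z=g_i(z)+\langle\nabla g_i(z),\,\cdot-z\rangle$ be the linearization of $g_i$ at $z$. Convexity gives $g_i^z\le g_i$. Choose points $z_v\in\operatorname{gph}M$ above each $v\in V$, and $z_F\in\operatorname{gph}M$ above some point of each $F\in\mathcal F$.

The point $z_F$ minimizes $s_F(t)$ over $\operatorname{gph}M$, with value zero. By Assumption 1.2 it has Karush-Kuhn-Tucker multipliers $\mu_{F,i}\ge0$. Stationarity and complementarity yield

$$s_F(t)=-\sum_{i\in I}\mu_{F,i}\,g_i^{z_F}(t,x)\qquad\text{for all }(t,x).$$

Hence the matrices $A_i(F,v)=-\mu_{F,i}\,g_i^{z_F}(z_v)$ sum to $S$. They are nonnegative because $g_i^{z_F}(z_v)\le g_i(z_v)\le0$.

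Let row $F$ of $A_i$ be nonzero and vanish at $v$. Then $\mu_{F,i}>0$ and $g_i^{z_F}(z_v)=g_i(z_v)=0$. The nonnegative differentiable function $g_i-g_i^{z_F}$ is thus minimal at $z_v$, which implies $g_i^{z_F}=g_i^{z_v}$. So every row vanishing at $v$ is a multiple of $(g_i^{z_v}(z_w))_{w\in V}$, and $A_i$ is tangential.

Now let $g_i$ be analytic, and let the nonzero row $F$ vanish at $v\neq w$. On the segment $[z_v,z_w]$ we have $0=g_i^{z_F}\le g_i\le0$. By analyticity, $g_i$ vanishes on the whole line through $z_v$ and $z_w$. Every linearization of $g_i$ is nonpositive on this line, and hence constant there. Therefore columns $v$ and $w$ of $A_i$ coincide. •

The last step uses the well-known faithful convexity of analytic convex functions ([15]).

### 2.2 From matrices to constraints

The converse for strictly tangential matrices needs convex polynomials that touch the coordinate hyperplanes at prescribed points.

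**Lemma 2.3** *Let $y^1,\dots,y^q\in[0,1)^q$ satisfy $y^a_b=0$ if and only if $a=b$, and let $Y\subseteq(0,1)^q$ be finite. Then there is a convex polynomial $\psi$ on $\mathbb R^q$ with $\psi(y^a)=0$ for all $a$, $\psi<0$ on $Y$, and $\{y\mid\psi(y)\le0\}\subseteq\mathbb R^q_+$.*

**Proof.** Values and gradients at the distinct points $y^a$ can be interpolated by a polynomial of degree less than $2q$ that depends linearly on the data. To see this, multiply the polynomials $\prod_{b\ne a}\|y-y^b\|_2^2$ by suitable affine functions and add.

Put $\omega(y)=\kappa(1+\|y\|_2^2)^q$, with $\kappa>0$ so small that $\omega<1/2$ on $[0,1]^q$. The eigenvalues of $\nabla^2\omega(y)$ are at least $2q\kappa(1+\|y\|_2^2)^{q-1}$. Hence $\omega+h$ is convex for every polynomial $h$ of degree at most $2q$ with sufficiently small coefficients.

Let $\theta_a=1-\omega(y^a)\in(1/2,1)$. For even $N$ define the affine functions

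$$u_{a,N}(y)=\theta_a^{1/N}\Big(1-\frac{y_a}{\theta_a}-\frac{\langle\nabla\omega(y^a),y-y^a\rangle}{N\theta_a}\Big).$$

The polynomial $(u_{a,N})^N$ is convex. At $y^a$ it has the value $\theta_a$ and the gradient $-Ne_a-\nabla\omega(y^a)$, where $e_a$ is the $a$-th unit vector.

As $N\to\infty$, the coefficients of $u_{a,N}$ converge to those of $1-y_a/\theta_a$. This function has modulus less than one for $0<y_a<1$. So $(u_{a,N})^N$ and its gradient tend to zero on $Y$ and at each $y^b$ with $b\neq a$.

Let $h_N$ be the interpolant which, at each $y^b$, has the value and gradient of $-\sum_{a\ne b}(u_{a,N})^N$. Its coefficients tend to zero, so that

$$\psi_N=\omega+h_N-1+\sum_{a=1}^q(u_{a,N})^N$$

is convex for large even $N$. By construction $\psi_N(y^b)=0$ and $\nabla\psi_N(y^b)=-Ne_b$. Convexity then gives $\psi_N(y)\ge-Ny_b$ for all $y$ and $b$. Finally, $\psi_N\to\omega-1<0$ on $Y$. •

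**Proposition 2.4** *If $S$ is a sum of $p$ tangential matrices, then $D$ has a description by $p$ functions of class $C^\infty$ with compact $\operatorname{gph}M$. If the matrices are strictly tangential, the functions can be chosen as polynomials.*

**Proof.** Let $S=\sum_{i\in I}A_i$, and let $L$ be the affine hull of the points

$$z_v=\big(v,\ (A_i(F,v))_{i\in I,F\in\mathcal F}\big),\qquad v\in V.$$

As $L$ projects onto $\mathbb R^r$, we may identify it affinely with $\mathbb R^r\times\mathbb R^n$, keeping the first component $t$. The remaining original coordinates become affine functions $\ell_{i,F}$ on $L$ with $\ell_{i,F}(z_v)=A_i(F,v)$.

Affine identities that hold at all $z_v$ hold on $L$. Thus proportional rows give proportional functions, and $\sum_i\ell_{i,F}=s_F(t)$. The set

$$R=\{z\in L\mid\ell_{i,F}(z)\ge0\text{ for all }i,F\}$$

therefore projects into $D$. It is compact, since $0\le\ell_{i,F}\le\max_D s_F$ on $R$.

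Let $\bar z$ be the barycenter of the $z_v$. It suffices to find, for each $i$, a convex function $g_i$ of the required class with

$$g_i(z_v)\le0\ \ (v\in V),\qquad g_i(\bar z)<0,\qquad g_i(z)\le0\ \Rightarrow\ \ell_{i,F}(z)\ge0\ \ (F\in\mathcal F).\tag{1}$$

Indeed, then $\operatorname{conv}\{z_v\mid v\in V\}\subseteq\operatorname{gph}M\subseteq R$, and $\bar z$ is a Slater point.

For $A_i=0$ take $g_i=-1$. Otherwise, select one nonzero row of $A_i$ from each class of proportional rows, and call the corresponding functions $\ell_1,\dots,\ell_q$. They are positive at $\bar z$. As $A_i$ is tangential, at most one of them vanishes at any $z_v$.

Let $\delta>0$ be smaller than all positive values of the $\ell_a$ at $\bar z$ and at the $z_v$. Choose a convex $C^\infty$ function $\rho:\mathbb R\to\mathbb R_+$ with $\rho(0)=1$ and $\rho=0$ on $[1,\infty)$. Then $\rho>1$ on $(-\infty,0)$, and $g_i=\sum_a\rho(\ell_a/\delta)-1$ satisfies (1).

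Now let $A_i$ be strictly tangential. Scale the $\ell_a$ so that they are less than one at all $z_v$, and put $\ell=(\ell_1,\dots,\ell_q)$. If $\ell_a$ vanishes at some $z_v$, set $y^a=\ell(z_v)$. By Definition 2.1 this point does not depend on the choice of $v$. If there is no such $v$, let $y^a$ have entry $0$ in position $a$ and $1/2$ elsewhere.

Let $Y$ consist of $\ell(\bar z)$ and those $\ell(z_v)$ that have no zero entry. With $\psi$ from Lemma 2.3, the polynomial $g_i=\psi\circ\ell$ satisfies (1). •

### 2.3 The decomposition theorem

Propositions 2.2 and 2.4 together prove the following result.

**Theorem 2.5** *Let $D$ be a full-dimensional polytope with slack matrix $S$.*

*a) $p_{\rm sm}(D)$ is the least number of tangential matrices with sum $S$. It is attained by $C^\infty$ constraints with compact $\operatorname{gph}M$.*

*b) $p_{\rm an}(D)$ is the least number of strictly tangential matrices with sum $S$. It is attained by polynomial constraints with compact $\operatorname{gph}M$.*

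**Example 2.6** *In Example 1.4, separating the odd rows of $S$ from the even ones gives two tangential matrices. Grouping the rows of opposite edges gives three strictly tangential matrices.*

**Remark 2.7** *The passage through multipliers in Proposition 2.2 follows [18] and its extension to a given convex cone by Gouveia, Parrilo and Thomas ([8]). In Theorem 2.5 no cone is given. The minimum runs over all constraints of a smoothness class, and it is nevertheless expressed by conditions on finite matrices alone.*

## 3 Analytic constraints

### 3.1 General bounds

By Sperner's theorem, a $k$-element set has at most $\binom{k}{\lfloor k/2\rfloor}$ pairwise incomparable subsets. Its use for lower bounds on matrix decompositions is classical ([4]).

**Proposition 3.1** *Every polytope $D$ with $m$ facets satisfies $p_{\rm an}(D)\ge\sigma(\lceil m/2\rceil)\ge\sigma(m)-2$.*

**Proof.** Let $S=\sum_{i\in I}A_i$ with strictly tangential $A_i$. Let $I(F)$ be the set of those $i$ for which row $F$ of $A_i$ is nonzero.

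Suppose that $I(F)\subseteq I(G)$. For $i\in I(G)$, row $G$ of $A_i$ is nonzero and vanishes at all vertices of $G$, so the corresponding columns of $A_i$ coincide. Thus $s_F=\sum_{i\in I(F)}A_i(F,\cdot)$ is constant on the vertices of $G$, which means that $F$ and $G$ are parallel.

There are at least $\lceil m/2\rceil$ pairwise nonparallel facets, and Sperner's theorem gives the first inequality. The second follows from $\binom{k+2}{j+1}\ge2\binom kj$. •

**Example 3.2** *For the hexagon in Example 1.4 we obtain $p_{\rm an}(D)=\sigma(3)=3$.*

On the other hand, polynomials lose at most a logarithmic factor against arbitrary differentiable constraints.

**Proposition 3.3** *Every polytope $D$ with $m$ facets satisfies $p_{\rm an}(D)\le\sigma(m)\,p_{\rm sm}(D)$.*

**Proof.** We split a tangential matrix $A$ into $k=\sigma(m)$ strictly tangential ones. Let $h_1,\dots,h_q$, $q\le m$, represent its classes of proportional nonzero rows. Their zero sets $Z_a\subseteq V$ are pairwise disjoint. Choose distinct sets $J_1,\dots,J_q\subseteq\{1,\dots,k\}$ of size $\lfloor k/2\rfloor$. Put $J(v)=J_b$ if $v\in Z_b$, and $J(v)=\emptyset$ if $v$ lies in no $Z_b$.

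Let $\varepsilon>0$ be such that $k\varepsilon$ is smaller than all positive entries of the $h_a$. For $j\in J_a$ define

$$h_{a,j}(v)=\begin{cases}0,&v\in Z_a,\\ \varepsilon,&v\notin Z_a,\ j\in J(v),\\[2pt] \dfrac{h_a(v)-\varepsilon\,|J_a\cap J(v)|}{|J_a\setminus J(v)|},&v\notin Z_a,\ j\notin J(v).\end{cases}$$

For $j\notin J_a$ put $h_{a,j}=0$. As $J_a\setminus J(v)\neq\emptyset$ for $v\notin Z_a$, we have $\sum_jh_{a,j}=h_a$.

Obtain $A^j$ from $A$ by replacing each row $c\,h_a$ with $c\,h_{a,j}$. Then $A=\sum_jA^j$. The nonzero rows of $A^j$ keep their zero sets, so $A^j$ is tangential. If $j\in J_b$, each $h_{a,j}$ is constant on $Z_b$, with value $0$ or $\varepsilon$. Hence $A^j$ is strictly tangential. •

### 3.2 Polygons

For polygons, Proposition 3.1 is sharp up to an additive constant. We need the following theorem of Mütze, Nummenpalo and Walczak.

**Theorem 3.4 ([11, Th. 1])** *For $k\ge3$, the $k$-element subsets of $\{1,\dots,2k+1\}$ can be arranged in a cycle, each occurring once, so that consecutive sets are disjoint.*

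In the next proof each edge $F$ receives an index set, and the slack $s_F$ is distributed over these indices while we walk around the polygon. The distributions along the two sides of the polygon must agree where $s_F$ is maximal. One additional index per edge achieves this.

**Proposition 3.5** *Every convex $m$-gon $D$ satisfies $p_{\rm an}(D)\le\sigma(m)+13$.*

**Proof.** Since $p_{\rm an}(D)\le m$, we may assume $m\ge14$. Then the odd number $2k+1\in\{\sigma(m),\sigma(m)+1\}$ satisfies $k\ge3$ and $\binom{2k+1}{k}\ge m$.

*Step 1: index sets.* Number the edges $F_1,\dots,F_m$ cyclically. Let $B(F_1),\dots,B(F_{m-1})$ be consecutive sets from Theorem 3.4, and put $B(F_m)=\{2k+2\}$. Then

$$B(F)\not\subseteq B(G)\ \text{ for }F\neq G,\qquad B(F)\cap B(G)=\emptyset\ \text{ for adjacent }F,G.\tag{2}$$

The vertices outside an edge $F$ form a path. From either end of this path, $s_F$ increases strictly until it reaches its maximum. This defines two *chains* of the form $w_0,\dots,w_a$ with $a\ge0$. They end either in the same vertex, or in the two end points of an edge parallel to $F$. Let $W(F)$ consist of the last $\min\{a,2\}$ edges of each chain, so that $|W(F)|\le4$.

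Form a graph on $\mathcal F$ by joining each $F$ to its cyclic successor and to the members of $W(F)$. Any $N$ nodes span at most $5N$ edges, so every subgraph has a node of degree at most ten. Hence the graph has a proper coloring $c$ with the eleven colors $2k+3,\dots,2k+13$.

Put $I(F)=B(F)\cup\{c(F)\}$. Adjacent edges have disjoint sets $I(F)$, and at most $2k+13\le\sigma(m)+13$ indices occur.

*Step 2: distributing the slack.* Fix $F$. For the vertices $w\notin F$ we construct numbers $y_i^F(w)>0$, $i\in I(F)$, with sum $s_F(w)$, such that

$$y^F_i(v)=y^F_i(w)\quad\text{for each edge }G=[v,w]\text{ disjoint from }F\text{ and each }i\in I(F)\cap I(G).\tag{3}$$

Consider a chain $w_0,\dots,w_a$ with edges $G_j=[w_{j-1},w_j]$. Starting from $\xi(w_0)=0$, define vectors $\xi(w_j)\in\mathbb R_+^{B(F)}$ as follows.

- For $1\le j\le a-2$, choose $i_j\in B(F)\setminus B(G_j)$, which is possible by (2). Obtain $\xi(w_j)$ from $\xi(w_{j-1})$ by adding $s_F(w_j)-s_F(w_{j-1})$ to entry $i_j$.
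- For the remaining $j\geq1$, obtain $\xi(w_j)$ from $\xi(w_{j-1})$ by setting all entries outside $B(G_j)$ to zero.

We have $\xi(w_a)=0$. This is clear for $a\le2$, and otherwise it follows from $B(G_{a-1})\cap B(G_a)=\emptyset$. Thus the two chains agree if they end in the same vertex.

Choose $\varepsilon>0$ with $\varepsilon|B(F)|<s_F(w)$ for all vertices $w\notin F$, and set

$$y_i^F(w)=\varepsilon+\xi_i(w)\ \ (i\in B(F)),\qquad y^F_{c(F)}(w)=s_F(w)-\sum_{i\in B(F)}y_i^F(w).$$

The last number is positive, because $\sum_i\xi_i(w_j)\le s_F(w_j)-s_F(w_0)$.

We verify (3). Along $G_j$ with $j\le a-2$, only the entry $i_j\notin I(G_j)$ of $y^F$ changes. Along the other edges $G_j$, only entries in $B(F)\setminus B(G_j)$ and the entry $c(F)$ can change. None of these indices lies in $I(G_j)$, as $G_j\in W(F)$ implies $c(G_j)\ne c(F)$. Along an edge parallel to $F$, the vector $\xi$ is zero and $s_F$ is constant, so nothing changes.

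*Step 3: the matrices.* Put $A_i(F,w)=y_i^F(w)$ if $i\in I(F)$ and $w\notin F$, and $A_i(F,w)=0$ otherwise. These matrices sum to $S$.

The nonzero rows of $A_i$ belong to pairwise disjoint edges, and each of them vanishes exactly at the end points of its edge. So no two nonzero rows have a common zero, and $A_i$ is tangential. If row $G=[v,w]$ is nonzero, then (3) shows that columns $v$ and $w$ coincide. Thus $A_i$ is strictly tangential, and Theorem 2.5b) applies. •

Combining Propositions 3.1 and 3.5 with Theorem 2.5b), we reach the main result of this section.

**Theorem 3.6** *Every convex $m$-gon has a description by at most $\sigma(m)+13$ convex polynomials, and none by fewer than $\sigma(m)-2$ convex analytic functions. In particular, uniformly over all $m$-gons,*

$$p_{\rm an}(D)=\log_2m+\tfrac12\log_2\log_2m+O(1).$$

## 4 Differentiable constraints

### 4.1 Tangent cones and colorings

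For a polyhedral cone $C$, let $\operatorname{xc}(C)$ be the least $k$ such that $C$ is a linear image of a cone defined by $k$ homogeneous linear inequalities in some finite-dimensional space. The tangent cone to $D$ at $v\in V$ is

$$T_v=\{u\in\mathbb R^r\mid s_F(v+u)\ge0\text{ for all facets }F\ni v\}.$$

It is generated by the vectors $w-v$, $w\in V$. We put

$$\tau(D)=\max_{v\in V}\operatorname{xc}(T_v).$$

Let $\chi(D)$ be the least number of colors for the facets such that intersecting facets get different colors. The middle inequality in the next result also follows from [17, Lemma 3.17, Prop. 3.19]. We include a short proof, whose notation is needed afterwards.

**Proposition 4.1** *We have $r\le\tau(D)\le p_{\rm sm}(D)\le\chi(D)$.*

**Proof.** Let $T_v$ be a linear image of a cone with $k$ inequalities. The lineality space of that cone has codimension at most $k$, and it is mapped to zero because $T_v$ is pointed. Hence $r\le k$.

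Next let $S=\sum_{i\in I}A_i$ with tangential $A_i$, and fix $v$. The rows $F\ni v$ of $A_i$ all vanish in column $v$. So there are numbers $\mu_{F,i}\ge0$ and vectors $h_i\in\mathbb R_+^V$ with

$$A_i(F,\cdot)=\mu_{F,i}\,h_i\qquad\text{for all }F\ni v.\tag{4}$$

The cone $\{(u,y)\mid y\in\mathbb R^p_+,\ s_F(v+u)=\sum_i\mu_{F,i}y_i\text{ for all }F\ni v\}$ is defined by $p$ inequalities in a subspace. Its projection lies in $T_v$ and contains every $w-v$, so it equals $T_v$.

Finally, sorting the rows of $S$ by color gives $\chi(D)$ tangential matrices. •

For simple polytopes, that is, those with exactly $r$ facets at each vertex, we have $\tau(D)=r$. Joswig ([10, Th. 4.5]) shows that a simple polytope satisfies $\chi(D)=r$ if and only if each of its two-dimensional faces has an even number of vertices. Such polytopes are called *even*.

**Corollary 4.2** *A simple polytope satisfies $p_{\rm sm}(D)=r$ if and only if it is even. For $r\in\{2,3\}$, all other simple polytopes satisfy $p_{\rm sm}(D)=r+1$.*

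**Proof.** For even $D$ apply Proposition 4.1. Conversely, let $S$ be a sum of $r$ tangential matrices, fix $v$, and use (4). The submatrix of $S$ given by the $r$ facets at $v$ and the $r$ neighbors of $v$ is, after reordering, diagonal with positive diagonal. It is the product of $(\mu_{F,i})$ and a nonnegative square matrix whose rows are restrictions of the $h_i$.

Hence all $h_i$ are nonzero, and the nonnegative matrix $(\mu_{F,i})$ has a nonnegative inverse. It therefore has exactly one positive entry in each row and column. So each facet has a nonzero row in exactly one $A_i$, and the facets at any vertex have different indices $i$. This shows $\chi(D)=r$.

For the last assertion, $\chi(D)\le3$ is clear for polygons. Intersecting facets of a simple three-dimensional polytope share an edge, so that $\chi(D)\le4$ by the four color theorem ([12]). •

In particular, the hexagon in Example 1.4 has $p_{\rm sm}(D)=2$. Propositions 3.1 and 3.3 now also give $\sigma(m)-2\le p_{\rm an}(D)\le4\sigma(m)$ for all simple three-dimensional polytopes.

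In higher dimensions nonlinear constraints may bring no gain at all.

**Proposition 4.3** *If any two facets of $D$ intersect, then $p_{\rm sm}(D)=p_{\rm an}(D)=\operatorname{xc}(D)$.*

**Proof.** In a decomposition of $S$ into tangential matrices, any two rows of a summand vanish in a common column. So each summand has rank at most one, and [18] yields $\operatorname{xc}(D)\le p_{\rm sm}(D)$. •

**Remark 4.4** *Neighborliness was identified as an obstruction to conic lifts by Fawzi ([6]). Saunderson ([16, Th. 1.4]) extended this to products of cones with short chains of faces, including smooth cones. Proposition 4.3 is in the same spirit, but concerns intersecting facets and gives an exact count.*

### 4.2 Three-dimensional domains

For nonsimple three-dimensional polytopes, $\chi(D)$ can be far too large. For the pyramid over a regular $N$-gon it exceeds $N$, while the extension complexity is $O(\log N)$ ([2, 7]). We show that small descriptions of the individual tangent cones can always be assembled into one description of $D$.

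Throughout this subsection $r=3$. The facets at a vertex $v$ are ordered cyclically, with consecutive ones sharing an edge. A *fan with apex $v$* is a nonempty set of consecutive facets at $v$. A fan *covers* the vertices of its facets.

**Lemma 4.5** *The facets of $D$ can be partitioned into fans, and these can be colored with 33 colors, so that distinct fans covering a common vertex get different colors.*

**Proof.** *Step 1: assigning facets to vertices.* Let $\deg w$ be the number of facets at $w$. For nonempty $W\subseteq V$, let $N(W)$ be the set of facets meeting $W$. For $F\in N(W)$, the set $\operatorname{conv}(F\cap W)$ is a face of $\operatorname{conv}W$ of dimension at most two. It contains at least $|F\cap W|-1$ edges of $\operatorname{conv}W$.

The polytope $\operatorname{conv}W$ has at most $3|W|$ edges, and each of them lies in at most two facets of $D$. Consequently,

$$\sum_{w\in W}\deg w-|N(W)|=\sum_{F\in N(W)}(|F\cap W|-1)\le6|W|.$$

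By Hall's theorem we can assign to each vertex $w$ with $\deg w>6$ a set of $\deg w-6$ facets at $w$, using no facet twice. Assign each remaining facet to any of its vertices. Then every vertex lies in at most six facets that are assigned to other vertices.

Split the facets assigned to $v$ into maximal runs of consecutive facets. This gives at most six fans with apex $v$. Each vertex $w$ is thus covered by at most twelve fans: six with apex $w$, and six others.

*Step 2: coloring.* On the boundary of $D$, place a node in each facet. Join it to the vertices of that facet and, across the edges of $D$, to the nodes of adjacent facets. This graph is planar, and each fan is connected in it. Contracting the fans shows that the bipartite graph $H$, which joins each fan to the vertices it covers, is planar.

Let $X$ be a nonempty set of fans, and let $d_w\le12$ be the number of fans in $X$ covering $w$. We count the pairs in $X$ that cover a common vertex. The pairs arising from vertices with $d_w=2$ form a planar graph on $X$, so there are at most $3|X|$ of them.

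For the vertices with $d_w\ge3$, Euler's bound for bipartite planar graphs, applied in $H$, gives $\sum_w(d_w-2)\le2|X|$. Since $\binom d2\le6.6\,(d-2)$ for $3\le d\le12$, these vertices contribute at most $13.2\,|X|$ pairs.

There are at most $16.2\,|X|$ pairs in total. So some fan in $X$ shares vertices with at most 32 others in $X$, and 33 colors suffice by induction. •

The second step is a crude version of the bounds for cyclic colorings of plane graphs initiated in [13].

**Lemma 4.6** *For each fan $\Phi$ there are vectors $h^\Phi_j\in\mathbb R_+^V$, $j=1,\dots,\tau(D)+1$, which are positive at all vertices not covered by $\Phi$, such that each row $F\in\Phi$ of $S$ is a nonnegative combination of them.*

**Proof.** Let $v$ be the apex, and put $C=\{u\mid s_F(v+u)\ge0,\ F\in\Phi\}\supseteq T_v$. We first show $\operatorname{xc}(C)\le\tau(D)+1$. This is clear if $|\Phi|\le2$ or if $\Phi$ contains all facets at $v$.

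Otherwise, the dual cone of $T_v$ is a cone over a polygon whose vertices correspond, in cyclic order, to the facets at $v$. The dual cone of $C$ is the cone over the polygon spanned by the consecutive vertices belonging to $\Phi$. All edges of the second polygon but one are edges of the first. Hence all extreme rays of the pointed cone $C$ but one are extreme rays of $T_v$. So $C$ is the sum of $T_v$ and a ray, which costs one more inequality.

Write $C=\pi(Q)$ with a linear map $\pi$ and $Q=\{z\mid\langle b_j,z\rangle\ge0,\ j=1,\dots,k\}$, where $k\le\tau(D)+1$. After restricting to the linear hull of $Q$ and discarding inequalities that vanish there, all $\langle b_j,\cdot\rangle$ are positive on $\operatorname{int}Q$. Moreover, $\pi(\operatorname{int}Q)=\operatorname{int}C$ by [14, Th. 6.6].

For each $w\in V$ choose $z_w\in Q$ with $\pi(z_w)=w-v$. If $\Phi$ does not cover $w$, then $w-v\in\operatorname{int}C$, and we choose $z_w\in\operatorname{int}Q$. Put $h_j^\Phi(w)=\langle b_j,z_w\rangle$ for $j\le k$, and $h_j^\Phi=1$ for $j>k$.

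For $F\in\Phi$, the linear function $z\mapsto s_F(v+\pi(z))$ is nonnegative on $Q$. By Farkas' lemma it is a nonnegative combination of the $\langle b_j,\cdot\rangle$. Evaluating at the points $z_w$ completes the proof. •

We can now decide in which dimensions the tangent cones control the number of constraints.

**Theorem 4.7**

*a) Every polytope $D$ of dimension $r\in\{2,3\}$ satisfies*

$$\tau(D)\le p_{\rm sm}(D)\le33\,(\tau(D)+1).$$

*b) For each $r\ge4$ and $m>r$ there is an $r$-dimensional polytope $D$ with $m$ facets, $\tau(D)=r$ and $p_{\rm sm}(D)\ge\sigma(m)-2$.*

**Proof.** In part a), the lower bound is Proposition 4.1, and the case $r=2$ follows from Corollary 4.2. For $r=3$ take the colored partition from Lemma 4.5. By Lemma 4.6, write $S(F,\cdot)=\sum_j\mu_{F,j}h_j^\Phi$ with $\mu_{F,j}\ge0$, where $\Phi$ is the fan containing $F$.

For each color $c$ and each $j\le\tau(D)+1$, let row $F$ of $A_{c,j}$ be $\mu_{F,j}h_j^\Phi$ if $\Phi$ has color $c$, and zero otherwise. These $33(\tau(D)+1)$ matrices sum to $S$.

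If two nonzero rows of $A_{c,j}$ vanish at $w$, then their fans both cover $w$ and have the same color. So the fans coincide, and the rows are proportional. Hence $A_{c,j}$ is tangential, and Theorem 2.5a) applies.

For part b), let $D$ be polar to a cyclic $r$-polytope with $m$ vertices. The latter is simplicial and, as $r\ge4$, any two of its vertices span an edge ([19, Ch. 0]). Thus $D$ is simple, and any two of its facets intersect. Propositions 4.3 and 3.1 give the assertion. •

## 5 Piecewise affine optimal value functions

Let $\varphi$ be a convex piecewise affine function whose domain is a full-dimensional polytope in $\mathbb R^r$, where now $r\ge1$. Let $p_{\rm sm}(\varphi)$ be the least number of constraints in a problem $P_{f,g}$ with $f^*=\varphi$. Define $p_{\rm an}(\varphi)$ likewise, with analytic $f$ and $g_i$. Fix some $\bar\alpha$ larger than all finite values of $\varphi$, and consider the polytope

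$$D_\varphi=\{(t,\alpha)\mid\varphi(t)\le\alpha\le\bar\alpha\}.$$

**Proposition 5.1** *For $\diamond\in\{\rm sm,an\}$ we have $p_\diamond(D_\varphi)-2\le p_\diamond(\varphi)\le p_\diamond(D_\varphi)$.*

**Proof.** Take an optimal description of $D_\varphi$ with compact graph from Theorem 2.5. Treating $\alpha$ as a decision variable and minimizing it gives the optimal value function $\varphi$.

Conversely, let $f^*=\varphi$, and add the constraints $f(t,x)-\alpha\le0$ and $\alpha-\bar\alpha\le0$. Since minima are attained, the new feasible set projects onto $D_\varphi$. To obtain a Slater point, start from an optimal pair $(t,x)$, move slightly towards $(t^*,x^*)$, and choose $\alpha$ strictly between the resulting value of $f$ and $\bar\alpha$. •

If $r=1$ and $\varphi$ has $m$ pieces, then $D_\varphi$ is an $(m+3)$-gon. Theorem 3.6 and Corollary 4.2 therefore have the following consequence.

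**Corollary 5.2** *Let $\varphi$ be convex on a compact interval, with exactly $m$ affine pieces. Then $\varphi$ is the optimal value function of a completely convex problem with a linear objective, a Slater point and at most three $C^\infty$ constraints. With polynomial constraints, $\sigma(m+3)+13$ suffice. Any problem with analytic data and $f^*=\varphi$ that satisfies Assumptions 1.1 and 1.2 has at least $\sigma(m+3)-4$ constraints.*

## 6 Final remarks

We have not optimized the constants 13 and 33. For three-dimensional polytopes, our bounds place $p_{\rm an}(D)$ between constant multiples of $\tau(D)+\log m$ and $\tau(D)\log m$. We do not know which of the two is closer to the truth.

The proof of Proposition 2.4 uses at most $|V|-r-1$ decision variables, but the degrees in Lemma 2.3 depend on the geometry of $D$. Theorem 3.6 therefore does not yield faster algorithms, nor does it bound the sizes of the conic lifts surveyed in [5]. It remains open here whether every $m$-gon has a description by $O(\log m)$ convex polynomials whose degrees are bounded independently of the polygon.
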